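# Near Data-Rate Settling to Limit Cycles with a Finite Control Set for Almost Every Fast-Sampled Stable Linear Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the time needed to bring a stable linear plant of order $n$, driven by $N_s$ fixed input values, within distance $\varepsilon$ of a limit cycle. From almost every initial state, any controller that converges to the cycle does so at the rate of the slowest pole. We prove that much faster settling is possible when $\varepsilon$ is prescribed and the model and state are known exactly. Let $h=n^{-1}\ln N_s$, and let $r$ be the fastest open-loop decay rate per sample. Consider almost any plant and any nonconstant cycle whose period is sufficiently short relative to the plant dynamics. Without state constraints, the minimum settling time from almost every initial state lies, asymptotically as $\varepsilon\to0$, between $\ln(1/\varepsilon)/(h+r)$ and $\ln(1/\varepsilon)/(h-r)$. Uniformly over bounded sets of initial states it is asymptotically at most $2\ln(1/\varepsilon)/h$. Since $r\to0$ under fast sampling, fixed input levels nearly attain the data-rate limit of a zooming actuator. A version with small overshoot holds with the entropy of the duty ratios in place of $\ln N_s$. The proof shows that reachable sets spread out at almost the finest scale allowed by their cardinality.

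## 1 Introduction

Power converters and amplifiers are driven by finitely many switch positions, so their natural steady states are limit cycles. Finite control set model predictive control (FCS-MPC) has commonly been analyzed in terms of practical stability [3]. Stabilization of a prescribed cycle was developed for switching laws in [4,5], and for FCS-MPC in [2], motivated by high-precision amplifiers. Xu and Lazar [1] obtained recursive feasibility and asymptotic stability by using a periodic terminal tube, inside which the inputs of the cycle are replayed.

This terminal law is open loop, and the same is eventually true of every convergent controller (Lemma 1). Each further digit of accuracy then costs a number of samples fixed by the slowest pole. For the filter used in [1], this number is about 900. It is natural to ask whether such slow settling is the price of a finite control set.

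Counting gives a different limit. An actuator with $N_s$ choices supplies $\log_2N_s$ bits per sample, to be shared among $n$ states. Data-rate theorems attain limits of this kind by shrinking the input levels along with the error [6], and the trade-offs in [7] allow the quantizer to be designed for the required accuracy. A converter can do neither. For fixed levels, criteria for the density of reachable sets are known [8,9,10], but they do not give the optimal rate of approach.

We show that, for almost every fast-sampled stable plant, the counting limit is essentially the true one. The main contributions are:

*(i)* Bounds on the minimum settling time to a short nonconstant cycle. In the limit of fast sampling they match for almost every initial state, and are within a factor of two for the worst initial state (Theorem 1).

*(ii)* A corresponding guarantee with overshoot of the order of the sampling period, which accommodates state constraints (Theorem 2).

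*(iii)* The exact approximation exponent $h$ of the reachable sets at typical targets, for almost every plant with $r<h$ (Corollary 1).

**Remark 1.** For a scalar plant with pole $\lambda$ and two inputs, the stationary law under random switching is a Bernoulli convolution. Its absolute continuity for almost every $\lambda\in(1/2,1)$ is due to Solomyak [11]; see [12] for complex poles. These results concern the states reachable in $T$ steps at scales down to $|\lambda|^T$, which is the open-loop accuracy. We need the much smaller scale $2^{-T}$. The closest result known to us is that of Baker [13]. He obtains a sharper error than ours, for infinitely many $T$, for almost every $\lambda$ in the transversality range $(0.5,0.668)$. Corollary 1 gives the optimal exponent for all large $T$ and almost every $\lambda\in(1/2,1)$, and it applies in every dimension.

**Remark 2.** The analytic tool, Lemma 4, is a variant of the local smoothing and restricted projection estimates of Wolff [14] and Gan, Guo and Wang [15]. We prove it in full, for real and complex poles. The proof combines the cone localization of [16], the broad–narrow split of [17], and Karatsuba's argument for Vinogradov's mean value theorem as interpreted in [18]. Factoring a random series over residue classes goes back to Erdős [19]. The new step is to apply such an estimate to the dependence of reachable states on the poles, below the open-loop scale.

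Section 2 formulates the problem, and Section 3 derives the settling guarantees from a dispersion property. Section 4 proves that property for almost every plant. Examples and conclusions are given in Sections 5 and 6.

**Notation and basic definitions.** We write $\mathbb N=\{0,1,\dots\}$, $|\cdot|$ for the Euclidean norm or cardinality, $\|\cdot\|_q$ for the $L^q$ norm, $\oplus$ for Minkowski addition and $*$ for convolution. A set $I\subseteq\mathbb N$ is *periodic* if it is a union of residue classes to some modulus. The *spectrum* of a function is the support of its Fourier transform. Positive constants $c,C$ may change from line to line.

## 2 Preliminaries

Consider the model of [1] with a common state matrix,
$$x(k+1)=Ax(k)+b(u(k)),\qquad u(k)\in\mathbb U,\quad |\mathbb U|=N_s\ge2. \tag{1}$$
We use modal coordinates. Thus $\mathbb R^n=\prod_i\mathbb K_i$, where each $\mathbb K_i$ is $\mathbb R$ or $\mathbb C$, and $A$ multiplies the $i$-th coordinate by $\lambda_i\in\mathbb K_i$, with $0<|\lambda_i|<1$. Throughout, we assume that
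$$b_i(u)\ne b_i(u')\quad\text{for all } i \text{ and all } u\ne u'. \tag{2}$$
*Almost every plant* means Lebesgue almost every vector of poles $\lambda=(\lambda_i)$, for any fixed $b$ satisfying (2). Define
$$h:=\tfrac1n\ln N_s,\qquad r:=\max_i\ln\tfrac1{|\lambda_i|},\qquad r_0:=\min_i\ln\tfrac1{|\lambda_i|}.$$

**Remark 3.** If $b$ is injective in the original coordinates, almost every Schur matrix has a modal form satisfying (2). By Fubini's theorem, the results therefore hold for almost every such matrix. Zero-order-hold sampling multiplies each $b_i$ by a nonzero factor depending on the pole, which can be removed by rescaling that coordinate. Hence almost every choice of stable continuous-time poles is also covered, at any given sampling period $T_s$.

### 2.1 Limit cycles and settling time

A $p$-periodic input $\bar u:\mathbb Z\to\mathbb U$ generates the limit cycle
$$\bar x(k)=\sum_{j\ge0}A^jb(\bar u(k-1-j)). \tag{3}$$
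We call the cycle nonconstant if $\bar u$ is nonconstant. Put $z(k):=x(k)-\bar x(k)$ and, for $x(0)=x_0$,
$$e_T(x_0):=\min_{u(0),\dots,u(T-1)}|z(T)|,\qquad T_\varepsilon(x_0):=\min\{T:e_T(x_0)\le\varepsilon\}.$$
Since $\|A\|<1$, the balls of radius $\varepsilon$ around the cycle form a periodic invariant tube under $\bar u$. Thus $T_\varepsilon$ is the minimum settling time. It is also the shortest horizon for which the FCS-MPC problem of [1], with this tube and no state constraints, is feasible.

**Lemma 1.** *For every plant, every cycle and almost every $x_0$:*

*(i) every input sequence with $z(k)\to0$ satisfies $k^{-1}\ln|z(k)|\to-r_0$;*

*(ii) $\liminf_{\varepsilon\to0}T_\varepsilon(x_0)/\ln(1/\varepsilon)\ge1/(h+r)$.*

**Proof.** (i) We have $b(u(k))-b(\bar u(k))=z(k+1)-Az(k)\to0$. Hence $u(k)=\bar u(k)$ from some time $k_0$ on. The claim follows unless a slowest coordinate of $z(k_0)$ vanishes. For each finite input word, this confines $x_0$ to a null set.

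(ii) There are $N_s^T$ input words of length $T$. The set $\{x_0:e_T(x_0)\le e^{-\gamma T}\}$ therefore has volume at most
$$CN_s^T|\det A|^{-T}e^{-n\gamma T}\le Ce^{n(h+r-\gamma)T}.$$
This is summable for $\gamma>h+r$. Apply the Borel–Cantelli lemma, and discard the countably many $x_0$ for which some $e_T(x_0)$ is zero. ∎

The proof of (ii) uses only the number of input words. It therefore also applies to an actuator whose $N_s$ levels change with time and with the past inputs.

## 3 Settling time guarantees

### 3.1 A reachability condition

We need the cycle to be reachable with some room to spare. Changing the input in the $j$-th term of $\bar x(0)$ produces the deviations
$$\mathcal D_j:=\{A^j(b(u)-b(\bar u(-1-j))):u\in\mathbb U\}.$$
Each of these sets contains $0$.

**Assumption 1.** There are a multiple $L\ge3$ of $p$ with $Lr<h$, and a compact neighborhood $\Omega$ of the origin, such that
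$$\Omega\subseteq A^L\Omega\oplus\mathcal D_2\oplus\dots\oplus\mathcal D_{L-1}. \tag{4}$$

The next lemma gives a test for (4).

**Lemma 2.** *Suppose that, in some linear coordinates, there are $\Delta>0$ and $d_j\in\mathcal D_j$ with $|d_j|\le\Delta$ and*
$$\sum_{j=2}^{L-1}\max\{0,\xi^\top d_j\}\ge\tfrac12n\Delta\|A^{-L}\|\quad\text{whenever }|\xi|=1. \tag{5}$$
*Then (4) holds with a ball $\Omega$.*

**Proof.** Let the radius of $\Omega$ be the right side of (5). The left side is the support function of $\{\sum_j\alpha_jd_j:0\le\alpha_j\le1\}$, so this set contains $\Omega$. The coefficient vectors representing a given point form a polytope, and a vertex of it has at most $n$ fractional entries. Rounding them changes the sum by a vector of length at most $n\Delta/2$. Such a vector lies in $A^L\Omega$. ∎

Under fast sampling, the assumption holds automatically.

**Lemma 3.** *There is $c_n>0$, depending only on $n$, with the following property. If $A$ has distinct eigenvalues and $\max_i|\lambda_i-1|\le c_n/p$, then every nonconstant $p$-periodic cycle satisfies Assumption 1.*

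**Proof.** Let $u'\ne u''$ occur in $\bar u$, and put $v=b(u')-b(u'')$. By (2), the pair $(A,v)$ is controllable. Take $L=Kp$, with $K\ge3$ to be chosen, and require $c_n\le1/(2K)$. Then $\Gamma:=L\log A$ has spectral radius at most one.

Use $v,\Gamma v,\dots,\Gamma^{n-1}v$ as a basis. The resulting companion pairs $(\Gamma,v)$ lie in a compact family of controllable pairs depending only on $n$. Hence $\|e^{s\Gamma}\|\le C$ for $|s|\le1$. For unit $\xi$, the function $\varphi(s)=\xi^\top e^{s\Gamma}v$ is $C$-Lipschitz on $[0,1]$ and satisfies $\int_0^1|\varphi|\ge c$. These constants depend only on $n$.

Split $\{0,\dots,L-1\}$ into $K$ runs of length $p$. In each run choose one index with $d_j=A^jv$ and another with $d_j=-A^jv$. Set the other $d_j$ to zero. Since $\xi^\top A^jv=\varphi(j/L)$, a Riemann sum shows that the left side of (5) is at least $cK-C$. The right side is bounded independently of $K$, so (5) holds for some $K$ depending only on $n$.

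Finally, $Lr\le2Kc_n<n^{-1}\ln2\le h$ if $c_n$ is small enough. ∎

### 3.2 Dispersive systems

Let $u_0,u_1,\dots$ be independent and uniform on $\mathbb U$. For $I\subseteq\mathbb N$ and $T\le\infty$, define
$$Y_{I,T}:=\sum_{j\in I,\ j<T}A^jb(u_j).$$
Denote its law by $\mu_{I,T}$ and its set of values, which is the support of that law, by $\mathcal S_{I,T}$. We omit $T$ when $T=\infty$. For any partition $\mathbb N=I\cup I'$, the set reachable from $x_0$ in $T$ steps is
$$\mathcal R_T(x_0)=A^Tx_0+(\mathcal S_{I,T}\oplus\mathcal S_{I',T}). \tag{6}$$

**Definition 1.** System (1) is *dispersive* if the following holds for every periodic $I$ of density $\theta>r/h$. The measure $\mu_I$ has a density $f_I$, and for all $0<\gamma<\theta h$ and $D>0$,
$$\sum_{T\ge1}\ \sup_{|x|\le D}\ \mu_I\{y:\operatorname{dist}(y,A^Tx+\mathcal S_{I,T})>e^{-\gamma T}\}<\infty. \tag{7}$$

To handle constraints we will apply inputs in frames of $\ell$ samples, drawn from a set $\mathbb W\subseteq\mathbb U^\ell$ with $|\mathbb W|\ge2$. The resulting *frame system* has the form (1), with matrix $A^\ell$ and control set $\mathbb W$. Its values of $h$ and $r$ are $n^{-1}\ln|\mathbb W|$ and $\ell r$.

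**Proposition 1.** *For almost every plant, the plant and all its frame systems are dispersive.*

This is proved in Section 4. It first yields an exact exponent for typical targets.

**Corollary 1.** *For almost every plant with $r<h$, every $x_0$, and $\mu_{\mathbb N}$-almost every $y$,*
$$\operatorname{dist}(y,\mathcal R_T(x_0))=N_s^{-T/n+o(T)}.$$

**Proof.** The upper bound follows from (7) and the Borel–Cantelli lemma. For $\gamma>h$, the $e^{-\gamma T}$-neighborhoods of $\mathcal R_T(x_0)$ have summable volumes. This gives the lower bound, because $\mu_{\mathbb N}$ has a density. ∎

### 3.3 Settling to a limit cycle

The points of all limit cycles form a null set, so Corollary 1 does not apply to them. We reach them by splitting the input sequence into two parts.

**Theorem 1.** *For every dispersive system, and hence for almost every plant, each cycle satisfying Assumption 1 has the following properties.*

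*(i) For almost every $x_0$,*
$$\frac1{h+r}\le\liminf_{\varepsilon\to0}\frac{T_\varepsilon(x_0)}{\ln(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{T_\varepsilon(x_0)}{\ln(1/\varepsilon)}\le\frac1{h-r}.$$

*(ii) For every $D>0$,*
$$\limsup_{\varepsilon\to0}\ \sup_{|x_0|\le D}\frac{T_\varepsilon(x_0)}{\ln(1/\varepsilon)}\le\frac2h.$$

**Proof.** *Overlap at the target.* Let $I_0$ and $I_1$ be the residue classes of $0$ and $1$ modulo $L$, and let $I_*$ consist of the remaining indices. Split the series (3) accordingly as $\bar x(0)=y_0+y_1+y_*$. Since $\mathcal D_{j+L}=A^L\mathcal D_j$, iteration of (4) gives $y_*+\Omega\subseteq\mathcal S_{I_*}$.

Because $1/L>r/h$, the densities $f_{I_0}$ and $f_{I_1}$ exist. Their convolution $f$ is lower semicontinuous, being the increasing limit of the continuous convolutions of their truncations. It is a density of $\mu_{I_0\cup I_1}$, whose support contains $y_0+y_1$. The open set $\{f>0\}$ therefore has points arbitrarily close to $y_0+y_1$. It follows that the open set $\bar x(0)-\{f>0\}$ meets $\mathcal S_{I_*}$, and so
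$$(f*\mu_{I_*})(\bar x(0))>0.$$

Now partition $\mathbb N$ into periodic sets $I,I'$ of densities greater than $r/h$, without splitting $I_0$ or $I_1$. Tonelli's theorem gives
$$\int f_I(y)f_{I'}(\bar x(0)-y)\,dy=(f*\mu_{I_*})(\bar x(0))>0.$$
Hence there are a set $Z$ of positive volume and $c>0$ such that
$$f_I(y)\ge c,\qquad f_{I'}(\bar x(0)-y)\ge c,\qquad \bar x(0)-y\in\mathcal S_{I'}\qquad(y\in Z). \tag{8}$$
In the rest of the proof, $T$ is a multiple of $p$, so that $\bar x(T)=\bar x(0)$.

*Proof of (ii).* Let $I$ consist of $I_0$ and every second element of $I_*$. Both $I$ and its complement $I'$ have density $1/2$. Fix $0<\gamma<h/2$.

Consider the points $y\in Z$ for which either
$$\operatorname{dist}(y,A^Tx_0+\mathcal S_{I,T})\quad\text{or}\quad\operatorname{dist}(\bar x(0)-y,\mathcal S_{I',T})$$
exceeds $e^{-\gamma T}$. By (7) and (8), their volume tends to zero, uniformly for $|x_0|\le D$. For large $T$, some $y\in Z$ therefore has both distances at most $e^{-\gamma T}$. Then (6) gives $e_T(x_0)\le2e^{-\gamma T}$, which proves (ii).

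*Proof of (i).* The first inequality is Lemma 1(ii). Fix $0<\gamma<h-r$, and choose a periodic $I'\subseteq I_*$ whose density $\theta'$ satisfies
$$r/h<\theta'<\min\{1/L,\ 1-\gamma/h\}.$$
Its complement $I$ satisfies (7) with this $\gamma$. Let
$$\mathcal F_T:=\{x_0:|x_0|\le D,\ e_T(x_0)>e^{-\gamma T}\}.$$

By (8), each $y\in Z$ can be written as $y=\bar x(0)-s-A^Tv$. Here $s\in\mathcal S_{I',T}$ and $|v|\le D_0$, with $D_0$ independent of $y$ and $T$. For $x_0\in\mathcal F_T$, (6) gives
$$\operatorname{dist}\big(y,A^T(x_0-v)+\mathcal S_{I,T}\big)=\operatorname{dist}\big(\bar x(0),A^Tx_0+s+\mathcal S_{I,T}\big)>e^{-\gamma T}.$$
Thus $y$ belongs to the set in (7) for every $x$ in a translate of $\mathcal F_T$ contained in $\{|x|\le D+D_0\}$.

By Fubini's theorem, $\mu_I(Z)\operatorname{vol}(\mathcal F_T)$ is at most a constant times the $T$-th term of (7), taken with radius $D+D_0$. These volumes are summable. The Borel–Cantelli lemma completes the proof. ∎

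The bounds are realized by applying a feasible plan to its end, or by shrinking the horizon, and then using the terminal law $\bar u$. This is consistent with Lemma 1(i) because the plan depends on $\varepsilon$.

### 3.4 State constraints

Theorem 1 does not restrict the transient. We can keep it small by preserving the duty ratios. Let $\pi_u$ be the frequency of $u$ in $\bar u$, and put $H:=-\sum_u\pi_u\ln\pi_u$.

**Theorem 2.** *Fix a nonconstant $\bar u$ and $0<\gamma<H/n$. There are an integer $\ell$ and $c>0$, depending only on $n$, $\bar u$ and $\gamma$, such that the following holds for almost every plant with $\max_i|\lambda_i-1|\le c$. For all sufficiently small $\varepsilon$, settling is possible within*

*(i) $\gamma^{-1}\ln(1/\varepsilon)$ samples from almost every initial state, with the threshold on $\varepsilon$ depending on that state;*

*(ii) $2\gamma^{-1}\ln(1/\varepsilon)$ samples, uniformly over any given bounded set of initial states.*

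*In both cases the trajectory can be chosen so that, for all $k$,*
$$|z(k)|\le|z(0)|+\ell\,\operatorname{diam}b(\mathbb U)\Big(1+\frac{\|A-\mathrm{Id}\|}{1-\|A\|}\Big). \tag{9}$$

**Proof.** Let $\ell\ge3p$ be a multiple of $p$. Let $\mathbb W$ contain all rearrangements of $(\bar u(0),\dots,\bar u(\ell-1))$. By Stirling's formula, we can fix $\ell$ such that $h_{\mathbb W}:=n^{-1}\ln|\mathbb W|>\ell\gamma$. In the frame system, the cycle has period one.

We verify Assumption 1 for this system. Number the positions in a frame backwards from its end. Choose $j_-<j_0<j_+$ such that the cycle has the same input $u'$ at $j_\pm$ and a different input $u''$ at $j_0$. Put $v=(\mathrm{Id}-A)(b(u')-b(u''))$. Exchanging position $j_0$ with $j_+$ or $j_-$ produces the deviations
$$d^+=\sum_{j_0\le j<j_+}A^jv,\qquad d^-=-\sum_{j_-\le j<j_0}A^jv.$$

Use $d^+$ in even frames and $d^-$ in odd frames. Take the companion coordinates from Lemma 3, now with $\Gamma=L\ell\log A$ and $c\le1/(2L\ell)$. For $0\le m<L$,
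$$\xi^\top A^{\ell m}d^\pm=\pm|j_\pm-j_0|\,\varphi(m/L)+O(\ell/L).$$
The left side of (5) is therefore at least $c'L-C\ell$, while its right side is at most $C\ell$. Here $c',C$ depend only on $n$. Fix $L$ large enough for (5). Then decrease $c$ until $L\ell r<h_{\mathbb W}$ and $h_{\mathbb W}-\ell r>\ell\gamma$. Proposition 1 and Theorem 1 give (i) and (ii).

To prove (9), put $\sigma(k)=\sum_{0\le j<k}(b(u(j))-b(\bar u(j)))$. This vanishes at the end of each frame, so $|\sigma(k)|\le\ell\operatorname{diam}b(\mathbb U)$. The variable $y=z-\sigma$ satisfies
$$y(k+1)=Ay(k)+(A-\mathrm{Id})\sigma(k).$$
Summing the geometric series gives (9). ∎

For a fixed stable continuous-time plant, the last term in (9) is $O(T_s)$. Under fast sampling, trajectories starting near the cycle therefore respect any constraint set that contains a fixed-radius neighborhood of it.

## 4 Dispersion of the reachable sets

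The proof of Proposition 1 regards each input word as a function of one pole. Distinct words give functions that are well separated, although their values at a given pole may nearly coincide. The following estimate turns this separation into smoothness of the distribution of values.

### 4.1 An estimate for polynomials

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, with real dimension $d$, and let $Q_0=[0,1]^d\subset\mathbb K$. In this section $k\ge1$ denotes a degree. Give the space $\mathcal P$ of polynomials over $\mathbb K$ of degree at most $k$ the Euclidean norm of their coefficients. Frequencies on a $\mathbb K$-vector space are $\mathbb K$-linear functionals $\zeta$, with characters $e^{i\operatorname{Re}\zeta(\cdot)}$.

**Lemma 4.** *Let $\psi$ be a Schwartz function on $\mathbb K$ with spectrum in $1\le|\xi|\le4$. For every $\eta>0$ there are $q\ge2$ and $C$ with the following property. Let $R\ge1$, and let $\nu$ be a probability measure on $\{P\in\mathcal P:|P|\le R\}$ giving mass at most $\omega$ to each unit ball. Then, for every measurable $g$ on $Q_0\times\mathbb K$ with $|g|\le1$,*
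$$\int\Big|\int_{Q_0}(g(t,\cdot)*\psi)(P(t))\,dt\Big|^q\,d\nu(P)\le C\omega R^{d+\eta}. \tag{10}$$

**Proof.** *Step 1: localization.* Choose an integer $a>3$, set $q=2ak^2$, and choose a multiple $S$ of $k!$, so that
$$3dk/a+dkq/S\le\eta. \tag{11}$$
Increasing $R$ by a bounded factor, assume that $R=N^S$ and $N=M^a$ for an integer $M\ge2$. Constants below are independent of $R$, $g$ and $\nu$.

A smooth partition of unity in frequency splits $\psi$ into $O(N^{dk})$ pieces. Each has bounded $L^1$ norm and spectrum of diameter at most $N^{-k}$. Fix one piece $\psi'$ and a point $\xi_0$ of its spectrum. Choose a Schwartz function $\chi$ on $\mathcal P$, with spectrum in the unit ball and $|\chi|\ge1$ on the unit ball. Define
$$F_t(P):=\chi(P/R)\,(g(t,\cdot)*\psi')(P(t)).$$
Every frequency of $F_t$ has the form
$$P\mapsto\xi P(t)+\zeta(P),\qquad|\xi-\xi_0|\le N^{-k},\quad\|\zeta\|\le1/R. \tag{12}$$

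For a cube $Q\subseteq Q_0$, let $F_Q$ be the average of $F_t$ over $t\in Q$. Let $E_s$ be the average of $\|F_Q\|_q^q$ over the grid cubes of side $N^{-s}$. Jensen's inequality gives
$$E_s\le E_{s+1}\le CR^{d(k+1)}. \tag{13}$$

For $1\le s\le S$, put $m=m_s=\min\{k,\lfloor S/s\rfloor\}$ and $w_s=dm(m+1)/2$. We will prove
$$E_{s-1}\le CN^{-(1-2/a)w_s}\,E_s^{1-2m/q}\,E_{s-1+m}^{2m/q}. \tag{14}$$

*Step 2: separation of cubes.* Fix a grid cube $Q$ of side $N^{1-s}$. Divide it into $M^d$ equal cubes $Q'$, and also into cubes $K$ of side $N^{-s}$. At a given $P$, call $Q'$ significant if $|F_{Q'}(P)|\ge|F_Q(P)|/2$.

Either there are $m$ pairwise nonadjacent significant cubes, or there are at most $3^dm$ significant cubes. In the second case, $|F_Q(P)|\le CM^{-d}\max_{Q'}|F_{Q'}(P)|$. Using Jensen's inequality in the first case, we obtain
$$|F_Q|^q\le CM^{-dq}\sum_{Q'}|F_{Q'}|^q+C\sum_{Q_1,\dots,Q_m}\ \prod_{i=1}^m|F_{Q_i}|^2\ \operatorname*{avg}_K|F_K|^{q-2m}. \tag{15}$$
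The second sum is over pairwise nonadjacent cubes among the $Q'$.

After integrating and averaging over $Q$, the first term is at most $CM^{-d(q-1)}E_s\le CN^{-w_s}E_s$. By (13), this is bounded by the right side of (14).

*Step 3: orthogonality.* Fix $Q_1,\dots,Q_m$ and $K$ in the second term of (15). Divide each $Q_i$ into cubes $J_i$ of side $N^{1-s-m}$. Then $\prod_iF_{Q_i}$ is the average of the products $\Pi_J:=\prod_iF_{J_i}$ over all tuples $J$.

Since $q$ is even, the integral
$$\int\Pi_J\overline{\Pi_{J'}}\,|F_K|^{q-2m} \tag{16}$$
vanishes unless a signed sum of frequencies of its $q$ factors is zero. Fix $t_K\in K$, and evaluate that sum on the polynomials $\tau^j$, where
$$\tau(t)=N^{s-1}(t-t_K),\qquad1\le j\le m.$$
The terms $\zeta$ in (12) contribute $O(N^{(s-1)j-S})=O(N^{-j})$, because $sj\le S$. The factors $F_K$ also contribute $O(N^{-j})$, because $|\tau|\le C/N$ on $K$. Replacing each remaining $\xi$ by $\xi_0$ costs $O(N^{-k})$. Since $|\xi_0|\ge1$, a nonzero integral (16) forces
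$$\Big|\sum_{i=1}^m\tau_i^j-\sum_{i=1}^m(\tau_i')^j\Big|\le CN^{-j},\qquad1\le j\le m, \tag{17}$$
for some $\tau_i\in\tau(J_i)$ and $\tau_i'\in\tau(J_i')$. These rescaled cubes have side $N^{-m}$, so (17) holds at all their points after increasing $C$.

By Newton's identities, the map from $\mathbb K^m$ to its first $m$ power sums is at most $m!$-to-one. On $\prod_i\tau(Q_i)$, its real Jacobian has absolute value
$$\Big|m!\prod_{i<i'}(\tau_i-\tau_{i'})\Big|^d\ge M^{-dm(m-1)/2}.$$
This product of cubes has volume $M^{-dm}$, whereas (17) confines the power sums to a set of volume at most $CN^{-w_s}$. For each $J$, the fraction of tuples $J'$ for which (16) is nonzero is therefore at most $C(M/N)^{w_s}$. Using $2|\Pi_J\Pi_{J'}|\le|\Pi_J|^2+|\Pi_{J'}|^2$, we get
$$\int\prod_i|F_{Q_i}|^2\,|F_K|^{q-2m}\le C(M/N)^{w_s}\operatorname*{avg}_J\int|\Pi_J|^2|F_K|^{q-2m}.$$

The sum of these averages over $Q_1,\dots,Q_m$ is at most $M^{dm}$ times the average over all tuples of small cubes in $Q$. Moreover, $M^{dm}\le M^{w_s}$. Average over $K$ and $Q$, and apply Hölder's inequality. This proves (14).

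*Step 4: iteration.* Put $\alpha=1-3/a$ and $W_s=\sum_{s<s'\le S}w_{s'}$. We show by downward induction that
$$E_s\le CR^{d(k+1)}N^{-\alpha W_s}. \tag{18}$$
For $s\ge S$, this is (13). Since $w_s$ is nonincreasing, $W_{s-1+m}\ge W_s-kw_s$. Substitution into (14) gives a gain in the exponent of $N$ of at least
$$(1-2/a)w_s+\alpha W_s-(2k^2/q)w_s=\alpha W_{s-1}.$$
This proves (18), as the number $S$ of induction steps is fixed. Furthermore,
$$W_0=d\sum_{j=1}^kj\lfloor S/j\rfloor=dkS.$$
Consequently, $\|F_{Q_0}\|_q^q=E_0\le CR^{d+3dk/a}$.

The spectrum of $F_{Q_0}$ lies in a fixed ball. Thus $F_{Q_0}=F_{Q_0}*\kappa$ for a fixed Schwartz function $\kappa$, and $|F_{Q_0}|^q\le C|F_{Q_0}|^q*|\kappa|$. The hypothesis on $\nu$ now gives $\int|F_{Q_0}|^q\,d\nu\le C\omega E_0$. Summing the pieces of $\psi$ costs a factor $CN^{dkq}=CR^{dkq/S}$. Inequality (10) follows from (11). ∎

### 4.2 Proof of Proposition 1

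There are countably many frame systems and periodic sets, so fix one of each. In this proof $A$, $h$ and $r$ refer to the frame system, while $\lambda_i$ are the poles of the original plant.

By a further countable reduction, fix $D$, rationals $0<\gamma<\gamma'<\theta h$, and a product $\mathcal C=\prod_i\mathcal C_i$ of compact cubes on which
$$e^{-\gamma'}\le|\lambda_i|^\ell\le\rho<1.$$

Let $\phi$ be a product of even Schwartz functions, one on each $\mathbb K_i$. Choose their Fourier transforms to equal one for $|\xi|\le1$ and zero for $|\xi|\ge2$. Put $\phi_R(y)=R^n\phi(Ry)$. We claim that, for some $\sigma>0$,
$$\int_{\mathcal C}\|\mu_{I,T}*(\phi_{2R}-\phi_R)\|_1\,d\lambda\le CR^{-\sigma}\qquad(1\le R\le e^{\gamma'T},\ T\le\infty). \tag{19}$$
It suffices to consider large $R$.

By telescoping, $\phi_2-\phi$ is a finite sum of products $\psi\otimes\phi'$. In each product, $\psi$ acts on one coordinate $\mathbb K_i$ and has spectrum in $1\le|\xi|\le4$. Fix such a term and all poles other than $\lambda_i$. Then
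$$Y_{I,T}=(G(\lambda_i),Y'),$$
where $Y'$ is bounded and does not depend on $\lambda_i$. The random power series $G$ has coefficients in $b_i(\mathbb U)\cup\{0\}$.

*Separation of input words.* Suppose two realizations first differ in frame $j\in I$, with $j<T$. By (2),
$$G(z)-\widetilde G(z)=z^{j'}G_0(z),\qquad j'<\ell(j+1),$$
where $G_0(0)\ne0$ and the coefficients of $G_0$ lie in a fixed finite set.

Such series form a compact family of nonzero holomorphic functions on the unit disc. Hence there are $m_0$ and $c>0$ such that $\max_{l\le m_0}|G_0^{(l)}(z)|\ge c$ for every member of the family and every $z\in\mathcal C_i$. Otherwise, a limit of members would have a zero of infinite order. Taylor's formula and equivalence of norms on polynomials now give
$$\sup_Q|G-\widetilde G|\ge c\,\delta^{m_0}e^{-\gamma'j} \tag{20}$$
for every cube $Q\subseteq\mathcal C_i$ of sufficiently small side $\delta$.

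Choose $k$ large and $\eta>0$ small so that
$$\beta:=1-\frac{2m_0}{k+1}\quad\text{satisfies}\quad\frac{\beta n\theta h}{\gamma'}\ge n+2\eta.$$
Partition $\mathcal C_i$ into equal cubes of side $\delta$ comparable to $R^{-2/(k+1)}$. On one such cube $Q=z_Q+\delta Q_0$, let $P(t)$ be the Taylor polynomial of degree $k$ of $RG(z_Q+\delta t)$. Then
$$|P|\le CR,\qquad\sup_{t\in Q_0}|P(t)-RG(z_Q+\delta t)|\le C/R. \tag{21}$$

If two realizations of $P$ lie in the same unit ball, then $\sup_Q|G-\widetilde G|\le C/R$. By (20), their inputs agree in all frames $j\in I$ with $j<\beta\ln R/\gamma'-C$. These frames occur before $T$, since $R\le e^{\gamma'T}$. Each has $e^{nh}$ equally likely values. The law of $P$ therefore gives each unit ball mass at most
$$\omega:=CR^{-\beta n\theta h/\gamma'}\le CR^{-n-2\eta}. \tag{22}$$

*Proof of (19).* After scaling space by $R$, we must bound the average over $t\in Q_0$ of
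$$\big\|\operatorname{law}\big(RG(z_Q+\delta t),RY'\big)*(\psi\otimes\phi')\big\|_1.$$
By (21), replacing the first coordinate by $P(t)$ changes this norm by $O(1/R)$. By duality, the average after this replacement equals
$$V=\Big|\mathbb E\int\phi'(y'-RY')\,\Phi_{y'}(P)\,dy'\Big|,\qquad\Phi_{y'}(P):=\int_{Q_0}(g(t,\cdot,y')*\psi)(P(t))\,dt,$$
for some measurable $g$ with $|g|\le1$. The integration in $y'$ is absent if there is only one modal coordinate.

Apply Hölder's inequality, followed by Lemma 4 for each $y'$. With (22), this yields
$$V^q\le C\int\sup_{|y''|\le CR}|\phi'(y'-y'')|\ \mathbb E|\Phi_{y'}(P)|^q\,dy'\le CR^{n-d}\,\omega R^{d+\eta}\le CR^{-\eta}.$$
The bound is uniform in $Q$ and in the other poles. Integrating proves (19).

*Conclusion.* Sum (19) over dyadic $R$ with $T=\infty$. For almost every $\lambda$, the functions $\mu_I*\phi_R$ converge in $L^1$. Their limit is a density $f_I$ of $\mu_I$, and
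$$\int_{\mathcal C}\|f_I-\mu_I*\phi_R\|_1\,d\lambda\le CR^{-\sigma}. \tag{23}$$

For finite $T$, let $R_0\le R_1$ be the largest powers of two not exceeding $\rho^{-T/2}$ and $e^{\gamma'T}$, respectively. Let $\mu_T^x$ be the translate of $\mu_{I,T}$ by $A^Tx$. For $|x|\le D$, the variables $Y_I$ and $A^Tx+Y_{I,T}$ differ by at most $C\rho^T$. Therefore
$$\sup_{|x|\le D}\|f_I-\mu_T^x*\phi_{R_1}\|_1\le\|f_I-\mu_I*\phi_{R_0}\|_1+CR_0\rho^T+\|\mu_{I,T}*(\phi_{R_1}-\phi_{R_0})\|_1.$$
By (19) and (23), the integral of the right side over $\mathcal C$ decays exponentially in $T$. The left side is thus summable in $T$ for almost every $\lambda$.

On the set appearing in (7), the integral of $|\mu_T^x*\phi_{R_1}|$ is at most $\int_{|y|>R_1e^{-\gamma T}}|\phi(y)|\,dy$. This is also summable, because $\gamma'>\gamma$. Together these bounds prove (7). ∎

## 5 Illustrative Examples

**Example 1.** Take the converter of [1, Example 2] in buck operation, with the second switch held at $s_2=1$ and without state constraints. Its components are $100\,\mu\mathrm H$, $22\,\mu\mathrm F$ and $0.2\,\Omega$, and the sampling frequency is $400$ kHz. Here $n=N_s=2$, and
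$$\lambda\approx e^{-0.0025+0.05324i},\qquad r=r_0=0.0025,\qquad h\approx0.3466.$$

Consider any cycle of period $6$, and take $L=120$, so that $Lr=0.3<h$. Normalize the modal input difference to one. The deviations at $j=2,8,\dots,116$ are $\pm\lambda^j$, all with the same sign. Their lengths lie in $[e^{-0.3},1]$, and their directions leave no angular gap larger than $0.32$. At least six of them lie within $\pi/3$ of any given direction. The left side of (5) is therefore at least $3e^{-0.3}>2.2$, while the right side is $e^{0.3}<1.4$.

Assumption 1 thus holds for these and all nearby component values. For almost every sufficiently close choice of components, Lemma 1 and Theorem 1 give the following asymptotic costs.

| Control | Samples per decimal digit of accuracy |
|---|---|
| Any fixed convergent controller, almost every initial state | about 921 |
| Prescribed tolerance, almost every initial state | between 6.5 and 6.7 |
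| Prescribed tolerance, worst state in a bounded set | at most 13.3 |

**Example 2.** The exceptional plants cannot be removed from Theorem 1. Let $n=1$, $b(\mathbb U)=\{0,\dots,4\}$ and $\lambda=2^{-1/m}$. For large $m$, Lemma 3 applies to any fixed nonconstant cycle.

Group $\sum_{j<T}\lambda^jb(u_j)$ by residues modulo $m$. Up to a fixed factor, each group is a multiple of $2^{-\lceil T/m\rceil}$ in $[0,8]$. There are consequently at most $C_m2^T$ distinct sums. The proof of Lemma 1(ii) gives, for almost every $x_0$,
$$\liminf_{\varepsilon\to0}\frac{T_\varepsilon(x_0)}{\ln(1/\varepsilon)}\ge\frac1{\ln2+r}.$$
For large $m$, this exceeds both $1/(h-r)$ and $2/h=2/\ln5$.

## 6 Conclusions

For almost every fast-sampled stable linear plant, the asymptotic time to settle on a short nonconstant limit cycle is governed by the size of the control set. From almost every initial state, each bit of accuracy costs close to $n/\log_2N_s$ samples, however slow the poles are. Preserving the duty ratios gives a similar guarantee with small overshoot.

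The results require a common state matrix and exact knowledge of the model and state. They do not certify an individual plant, say how small $\varepsilon$ must be, or provide an efficient search for the inputs. The exact exponent between $h-r$ and $h+r$, the necessity of the factor two for the worst initial state, and mode-dependent state matrices remain open.
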